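# A Short Proof of Submodularity for Time Critical Disinformation Influence Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a counter campaign is launched from several users after a rumor has started to spread. Can those users together save somebody whom none of them would save alone? In the continuous-time model of Luo, Cui, Zheng and Zeng, where the time needed to cross an edge does not depend on the campaign, they cannot. This fact gives the main theorem of that work: the expected number of users saved by a deadline is a submodular function of the counter source set. The closest earlier proofs rely on a shortest-path description of the competition. We give a short, self-contained proof that uses no paths, distances or auxiliary network. We run every message alone, pool the runs, and delete the transmissions that trail another along the same edge. The proof holds on every finite network, for every detection delay and deadline, and for every joint distribution of positive transmission times shared by the two campaigns.**

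Keywords—social networks; competing campaigns; disinformation; submodular functions; coupling

## I. Introduction

One way to limit disinformation in an online social network is to let accurate information reach users first. A responder who detects a rumor asks a few users to spread a correction, and the two campaigns then compete for everyone else. The responder must decide which users to ask.

Luo, Cui, Zheng and Zeng [1] formulated this problem in continuous time, with a detection delay, a deadline, and exponential transmission times that do not depend on the campaign. Their main result [1, Theorem 2] is that the expected number of saved users is submodular. Together with monotonicity, this gives the greedy algorithm its $(1-1/e)$ guarantee.

The difficulty is that the campaigns block each other, since a user passes on only what she has adopted. The usual proof first shows that shortest-path distances decide every user's state in spite of the blocking. It then deduces diminishing returns from this criterion.

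In this work, we show directly that the blocking has no effect on adoption. A message that a user declines to pass on would only have followed her adopted message along the same edges, so it could not have been first at any neighbor. The resulting proof takes three short paragraphs and invokes no outside result. The theorem is that of [1], and our contribution is the argument. For completeness, we also give a short NP-hardness reduction within the exponential model.

Section II reviews earlier proofs. Sections III and IV describe the model and the problem. Section V proves hardness, monotonicity and submodularity. Section VI derives the greedy guarantee, and Section VII concludes.

## II. Related Work

Kempe et al. [2] proved submodularity for a single cascade by fixing all random choices in advance and writing the influenced set as a union over the sources. We use this framework too. Gomez-Rodriguez and Schölkopf [3] applied it in continuous time. Bharathi et al. [4] treated competing cascades, and Budak et al. [5] studied counter campaigns against misinformation in discrete time.

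Luo et al. [1] state the shortest-path criterion as an observation, without proof. They then build an auxiliary network and appeal to the submodularity of reachability. The simplest complete arguments we know concern discrete-time versions of the problem. Tong et al. [6] establish the distance criterion as a separate lemma and then compare marginal gains node by node. Tong, Wu and Du [7] proceed similarly with weighted edges. Shi et al. [8], whose work is the closest to ours, include a deadline and pass from a distance lemma, proved in an appendix, to a coverage function. We reach the same kind of coverage function without the distance lemma.

The intuition behind our argument has precedents. Häggström and Pemantle [9] describe two infections of equal speed by one first passage process, in which the fastest path to a site decides its type. Lu et al. [10, Appendix B.4] observe, within a path argument, that a node informs the next node whichever item it adopts. Assembling a process from its single-source runs is the theme of Harris's additive processes [11]. Some assumption on speeds is needed: Simpson et al. [12] show that submodularity can fail in a model with campaign-specific delays.

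## III. Diffusion Model

We recall the model of [1] on a finite directed network $G=(V,E)$.

### A. Pairwise Transmission Times

Each edge $u\to v$ has a transmission time $\tau_{uv}$. In [1], these times are independent and exponential, with rates $\alpha_{uv}$ that do not depend on what is transmitted. Each edge is used at most once, so we may draw one time per edge before the diffusion starts.

More generally, we allow the vector $\tau$ to have any distribution on $(0,\infty]^E$. An infinite time means that the edge delivers nothing.

### B. Continuous-Time Multiple Campaign Diffusion Model

The adversarial campaign starts from $S_A\subseteq V$ at time $0$. The counter campaign starts from $S_C\subseteq V$ at time $d\ge 0$. A node permanently adopts whatever reaches it first, and the counter campaign wins ties.

Call the disinformation *message* $\star$, and call the counter information released by node $c$ *message* $c$. Fix a ranking of all possible messages with $\star$ last. A *receipt* at a node is a pair $(t,m)$, meaning that message $m$ arrives there at time $t$. Receipts are ordered by time and, at equal times, by rank. Distinguishing the counter messages in this way does not affect which campaign a node joins.

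The model consists of three rules.

1. **Release.** Each node of $S_A$ gets the receipt $(0,\star)$, and each $c\in S_C$ gets $(d,c)$.
2. **Adoption.** A node whose first receipt is $(t,m)$ adopts $m$ at time $t$.
3. **Relay.** If the first receipt of $u$ is $(t,m)$, then each out-neighbor $v$ with $\tau_{uv}<\infty$ gets $(t+\tau_{uv},m)$.

There are no other receipts. In particular, a counter source infected before time $d$ stays infected.

For fixed $\tau$, the rules determine exactly one run. Indeed, there are finitely many receipts, and since transmission times are positive, those at any moment are determined by the releases and by strictly earlier receipts.

## IV. Problem Definition

Fix $S_A$, $d$ and a deadline $T$. For a given $\tau$, let $N(S_C)$ be the set of nodes that adopt the disinformation by time $T$. The set of *saved* nodes and its expected size are

$$
M(S_C)=N(\emptyset)\setminus N(S_C),\qquad \sigma(S_C)=\mathbb E\,|M(S_C)|. \tag{1}
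$$

This is the function written $\sigma(S_C;T,S_A,d)$ in [1]. Given a budget $1\le k\le |V|$, the problem is to find

$$
S_C^*\in\operatorname*{argmax}_{|S_C|\le k}\ \sigma(S_C). \tag{2}
$$

## V. Key Problem Properties

We first treat hardness and then prove the main theorem. The two proofs are independent.

### A. NP-hardness

The reduction in [1], adapted from [2], passes to a deterministic cascade with an infinite deadline. The following variant keeps the exponential times and a finite deadline.

**Theorem 1.** *Problem (2) is NP-hard, even with one adversarial source, $d=1$, $T=3$, and independent exponential transmission times of rate $1$.*

*Proof.* Exact Cover by 3-Sets asks whether a given family of triples from a $3k$-element set contains $k$ disjoint triples. It is NP-complete [13]. Create a node for each triple, a node for each element, and an adversarial source $a$. Add edges from each triple to its elements and from $a$ to every element.

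Selecting $a$ has no effect, because it is infected before time $d$. Only elements can be saved, and they have no outgoing edges. Hence an element is saved exactly when at least one selected node would save it alone. Put

$$
p_j=\int_1^3 e^{-y}\bigl(1-e^{-(y-1)}\bigr)^j\,dy=\frac{(1-e^{-2})^{j+1}}{e\,(j+1)}.
$$

Condition on the time $y$ at which the disinformation arrives at an element. This shows that a selected element saves itself with probability $p_0$, and that a selected triple saves each of its elements with probability $p_1$. If two selected triples share an element, then with probability $p_2>0$ each of them would save it alone.

Thus an exact cover has value $3kp_1$. Any other choice of $k$ triples has an overlap, so its value is at most $3kp_1-p_2$. A feasible set containing $j<k$ triples has value at most $3jp_1+(k-j)p_0$. This is less than $3kp_1$, because $1-e^{-2}>2/3$ gives $p_0<3p_1$. Therefore, if an exact cover exists, every optimal source set is one, and solving (2) decides the instance. ∎

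### B. Monotone and Submodular

A set function $F$ is *monotone* if the gain $F(S\cup\{s\})-F(S)$ is always nonnegative. It is *submodular* if this gain does not increase when $S$ is enlarged within $V\setminus\{s\}$.

**Theorem 2.** *For every finite network $G$, adversarial source set $S_A$, delay $d\ge0$ and deadline $T$, and every distribution of transmission times $\tau\in(0,\infty]^E$ shared by the two campaigns, the function $\sigma$ is monotone and submodular.*

*Proof.* Fix $\tau$ and $S_C$. Run each message alone, with no other message released, and pool the receipts of all these runs.

In the pool, each node $u$ relays its first receipt, since that receipt is also first at $u$ in its own run. The node may relay later receipts as well, and we call those relays *surplus*. A surplus relay along $u\to v$ is never first at $v$: the first receipt of $u$ crosses the same edge, and adding $\tau_{uv}$ to both times preserves their order. So deleting all surplus relays at once changes no node's first receipt. What remains consists exactly of the releases and the relays of first receipts. It therefore obeys the rules of Section III and is the true run. Hence every node has the same first receipt in the true run as in the pool.

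It follows that $v$ is saved if and only if $\star$, running alone, reaches $v$ by time $T$, and some message $c\in S_C$, running alone, reaches $v$ no later than $\star$ does. The run of a single message does not depend on $S_C$, so

$$
M(S_C)=\bigcup_{c\in S_C}M(\{c\}). \tag{3}
$$

Taking expectations over $\tau$, we obtain for every $S\subseteq V$ and $s\in V$

$$
\sigma(S\cup\{s\})-\sigma(S)=\mathbb E\,\Bigl|\,M(\{s\})\setminus\bigcup_{c\in S}M(\{c\})\Bigr|. \tag{4}
$$

The right side is nonnegative and does not increase as $S$ grows. ∎

Independent exponential times give [1, Theorem 2] in full.

*Remark 1 (comparison with earlier proofs).* The arrival time of a lone message is its release time plus a shortest-path length, so the usual distance criterion can be recovered from the second paragraph of the proof. However, the proof never needs to know these times. One comparison on one edge replaces the distance lemma. The same comparison covers ties and counter sources that are already infected, with no separate cases.

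*Remark 2 (the auxiliary network).* Let $P$ denote shortest-path length. Among the nodes uninfected at time $d$, the auxiliary network of [1] has an edge $v\to w$ when $d+P(v,w)\le P(S_A,w)\le T$. Reachability in that network has to be read as reachability by exactly one edge. For example, take $S_A=\{a\}$, $d=1/2$, $T=4$, and four edges with $\tau_{av}=\tau_{aw}=3$ and $\tau_{cv}=\tau_{vw}=2$. The auxiliary network contains $c\to v\to w$. Yet $c$ does not save $w$, since its message arrives there at time $4.5$. Identity (3) avoids this issue.

*Remark 3 (costs and uncertain sources).* Identity (3) holds for each fixed $(\tau,S_A,d)$. Theorem 2 therefore remains true when this triple has any joint distribution that does not depend on $S_C$. It also remains true when nodes carry nonnegative costs, by using total cost in place of cardinality in (4). Both node costs and unknown sources are raised as future work in [1].

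## VI. Greedy Algorithm

The greedy algorithm starts from the empty set and, $k$ times, adds a node of largest gain. Nemhauser et al. [14] proved that for a monotone submodular $F$ with $F(\emptyset)=0$, its output has value at least $(1-1/e)\max_{|S|\le k}F(S)$. Since $\sigma(\emptyset)=0$, Theorem 2 gives the guarantee of [1] when $\sigma$ is evaluated exactly.

If $\tau$ can be sampled, a standard argument replaces exact evaluation at the price of an additive error. Let $n=|V|$, $\varepsilon>0$ and $0<\delta<1$. Draw

$$
R\ge \frac{n^2}{2\varepsilon^2}\ln\frac{2(n+1)^k}{\delta}
$$

independent samples of $\tau$, and let $\hat\sigma(S)$ be the average of $|M(S)|$ over them. Theorem 2, applied to the empirical distribution, shows that $\hat\sigma$ is monotone and submodular.

By Hoeffding's inequality [15], an average of $R$ independent variables in $[0,n]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2R\varepsilon^2/n^2}$. There are at most $(n+1)^k$ feasible sets, so with probability at least $1-\delta$ we have $|\hat\sigma-\sigma|\le\varepsilon$ on all of them. In that event, the greedy set $S_g$ for $\hat\sigma$ satisfies

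$$
\sigma(S_g)\ \ge\ (1-1/e)\,\hat\sigma(S_C^*)-\varepsilon\ \ge\ (1-1/e)\,\sigma(S_C^*)-2\varepsilon .
$$

## VII. Conclusion

We have given a short proof of the submodularity theorem of Luo, Cui, Zheng and Zeng. When both campaigns share the same positive transmission times, no message overtakes another on an edge. Each user then adopts the message that would have reached her first on its own. The users saved by a set of sources are thus the union of those saved by its members, and monotonicity and submodularity follow together.

## References

[1] C. Luo, K. Cui, X. Zheng, and D. Zeng, "Time critical disinformation influence minimization in online social networks," in *IEEE Joint Intelligence and Security Informatics Conference*, 2014, doi:10.1109/JISIC.2014.20.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003, pp. 137–146.

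[3] M. Gomez-Rodriguez and B. Schölkopf, "Influence maximization in continuous time diffusion networks," in *Proc. ICML*, 2012, arXiv:1205.1682.

[4] S. Bharathi, D. Kempe, and M. Salek, "Competitive influence maximization in social networks," in *Proc. WINE*, 2007, pp. 306–311.

[5] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *Proc. WWW*, 2011, pp. 665–674.

[6] G. Tong, W. Wu, L. Guo, D. Li, C. Liu, B. Liu, and D.-Z. Du, "An efficient randomized algorithm for rumor blocking in online social networks," arXiv:1701.02368, 2017.

[7] G. Tong, W. Wu, and D.-Z. Du, "Distributed rumor blocking with multiple positive cascades," arXiv:1711.07412, 2017.

[8] J. Shi, Q. Fang, X. Rui, J. Zhang, and Z. Wang, "Time-critical adversarial influence blocking maximization," arXiv:2511.16068, 2025.

[9] O. Häggström and R. Pemantle, "First passage percolation and a model for competing spatial growth," *J. Appl. Probab.*, vol. 35, pp. 683–692, 1998.

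[10] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," arXiv:1507.00317, 2015.

[11] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Ann. Probab.*, vol. 6, pp. 355–378, 1978.

[12] M. Simpson, F. Hashemi, and L. V. S. Lakshmanan, "Misinformation mitigation under differential propagation rates and temporal penalties," *Proc. VLDB Endow.*, vol. 15, 2022, arXiv:2206.11419.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
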